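# A SHORT PROOF OF RAPID CHANGE LOCALIZATION IN DYNAMIC GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FOLk-DGM, an algorithm of Zahin, Li, and Dasarathy, uses multiplicative weights to relearn a Gaussian graphical model after an abrupt change. We give a short, self-contained proof of its latency guarantee. Suitably rescaled, the total weight held by the algorithm is always at least one, yet it contracts in expectation whenever the current estimate is poor. A good estimate must therefore appear soon. One elementary inequality for a product of two Gaussians proves this contraction and also justifies the validation phase. No regret bound, truncation, or martingale concentration theorem is needed. The argument also improves the guarantee: the dependence on the size of the change drops from quartic to quadratic, and three logarithmic factors become one.

**Index Terms**— change localization, Gaussian graphical models, multiplicative weights

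## 1. INTRODUCTION

A Gaussian graphical model records the conditional dependencies among $p$ variables as a graph. In *change localization*, a learner is told when the model changes and must find the new graph from as few further samples as possible. Zahin, Li, and Dasarathy [1] proposed FOLk-DGM for this task. Their main result [1, Theorem 5.1] states that, with probability at least $1-\delta$, its latency is

$$
O\!\left(\frac{\Delta^4\sigma_{\max}^2K_{\max}^2}{\kappa^4}\,\log^3\frac{p\,|\mathcal T_c|}{\delta}\right). \tag{1}
$$

Here $\Delta$ bounds the size of a change, and the other parameters are defined in Section 3.

Two conventions are implicit in (1). First, $\Delta$ bounds the $\ell_1$ change of each regression vector, which is how it is used in [1, Section 4]. Second, $\Delta=\Omega(1)$, as is assumed of the corresponding radius in the analysis [2] on which [1] builds. Section 6 shows that (1) is false if either convention is dropped.

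This paper contributes the following.

1. **A Short Proof.** We analyze the whole algorithm, including its validation phase, from a single lemma proved by expanding an exponential.

2. **Lower Latency.** We replace $\Delta^4\log^3$ in (1) by $\Delta^2\log$. The sample sizes are explicit and remain valid for every $\Delta>0$.

## 2. RELATED WORK

The proof in [1] is a sketch. The closest complete argument we know is that of Chaturvedi and Scarlett [2] for a static graph, which adapts the Sparsitron of Klivans and Meka [3]. It first bounds all samples with high probability so that the regret bound for Hedge [4] applies. It then converts regret to risk with a martingale inequality of van de Geer [5], whose moment conditions must be verified. Validation is treated separately with Bernstein's inequality, and the final bound assumes that the parameters are polynomially bounded in $p$. We need none of these ingredients. We do keep the three-step outline of [1, 2, 3], and our last step, from small risk to the correct graph, is that of [2], with its key inequality obtained by Cauchy–Schwarz.

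Our argument draws on several earlier ideas. The update is the two-sided exponentiated gradient rule of Kivinen and Warmuth [6]. Bounding the expectation of an exponential potential and then applying Markov's inequality is the method of Grigoriadis and Khachiyan [7] for matrix games. Juditsky, Rigollet, and Tsybakov [8] handle unbounded losses by taking expectations inside the normalizer of exponential weights, and obtain bounds in expectation. Liu et al. [9] obtain high-probability bounds for mirror descent from moment generating functions. They start from a pathwise descent inequality and assume sub-Gaussian gradient noise, which fails here. Finally, the gain from $\Delta^4$ to $\Delta^2$ reflects the self-bounding property of the squared loss, as in Srebro, Sridharan, and Tewari [10]. Our proof invokes no result from these papers.

## 3. NOTATION AND PRELIMINARIES

Let $\mathbf X\sim\mathcal N(\mathbf 0,\Sigma)$ in $\mathbb R^p$, with $p\ge2$ and precision matrix $K=\Sigma^{-1}$. Its graph joins $i\ne k$ when $K_{ik}\neq0$. Write $\mathbf X_{\setminus i}=(X_k)_{k\ne i}$. The *weight vector* $\mathbf w_i$ of vertex $i$ has entries $w_{ik}=-K_{ik}/K_{ii}$ for $k\neq i$, so that

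$$
X_i=\mathbf w_i\cdot\mathbf X_{\setminus i}+(K\mathbf X)_i/K_{ii}. \tag{2}
$$

Since $\operatorname{Cov}(K\mathbf X,\mathbf X)=I$, the last term is independent of $\mathbf X_{\setminus i}$. Its variance $1/K_{ii}$ is therefore at most $\Sigma_{ii}$.

In the dynamic model, one independent sample arrives at each time. The covariance is constant between the known change points $\mathcal T_c$, and at the $j$-th of them it switches from $\Sigma^{(j-1)}$ to $\Sigma^{(j)}$. Every model in the sequence satisfies

$$
\Sigma_{ii}\le\sigma_{\max},\qquad K_{ii}\le K_{\max},\qquad \frac{|K_{ik}|}{\sqrt{K_{ii}K_{kk}}}\ge\kappa\ \text{ on every edge},
$$

where $0<\kappa\le1$. Since $1/K_{ii}\le\Sigma_{ii}$, we have $\sigma_{\max}K_{\max}\ge1$.

**Assumption 3.1.** A known $\Delta>0$ satisfies $\|\mathbf w_i^{(j)}-\mathbf w_i^{(j-1)}\|_1\le\Delta$ for all $i$ and $j$.

**Assumption 3.2.** Each new model stays in force for the $N=N_{\rm tr}+N_{\rm ts}$ samples that the algorithm reads after the change.

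**Problem Setup.** As in [1, Algorithm 1], the learner is given the pre-change weight vectors. Its *latency* is the largest, over all change points, of the time it takes to output the correct new graph.

## 4. THE RAPID CHANGE LOCALIZATION ALGORITHM

We restate FOLk-DGM in convenient units. Put

$$
\epsilon=\frac{\kappa^2}{18K_{\max}},\qquad \rho=\frac{\sigma_{\max}}{\epsilon}=\frac{18\,\sigma_{\max}K_{\max}}{\kappa^2}\ge18 .
$$

Fix a change point $j$ and a vertex $i$. Let $\mathbf w=\mathbf w_i^{(j-1)}$ be the old weight vector, and let $\mathbf d=\mathbf w_i^{(j)}-\mathbf w$ be the unknown difference. Convert each post-change sample into

$$
\mathbf x=\mathbf X_{\setminus i}/\sqrt\epsilon,\qquad y=(X_i-\mathbf w\cdot\mathbf X_{\setminus i})/\sqrt\epsilon .
$$

By (2), $y=\mathbf d\cdot\mathbf x+\xi$, where $\xi$ is a centered Gaussian independent of $\mathbf x$. The noise $\xi$ and each coordinate of $\mathbf x$ have variance at most $\rho$.

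The algorithm keeps one weight for each of the $2p-1$ points of

$$
A=\{\mathbf 0\}\cup\{\pm\Delta\mathbf e_k:k\ne i\}.
$$

The convex hull of $A$ is the $\ell_1$ ball of radius $\Delta$, so it contains $\mathbf d$. The negative and zero points are the standard way to allow signed vectors of norm at most $\Delta$. They are described in [2] and suppressed in the pseudocode of both [1] and [2].

> **Algorithm 1** (one vertex, one change point)
>
> 1. Set $\mathbf g_0=\mathbf 0$.
> 2. For $t=1,\dots,N_{\rm tr}$, let $q_t$ be the distribution on $A$ with $q_t(\mathbf a)\propto e^{-\eta\,\mathbf a\cdot\mathbf g_{t-1}}$, and set
> $$\mathbf u_t=\sum_{\mathbf a\in A}q_t(\mathbf a)\,\mathbf a,\qquad r_t=\mathbf u_t\cdot\mathbf x_t-y_t,\qquad \mathbf g_t=\mathbf g_{t-1}+r_t\mathbf x_t .$$
> 3. Among the candidates $\mathbf u_1,\dots,\mathbf u_{N_{\rm tr}}$, let $\widehat{\mathbf d}$ minimize the sum of $(\mathbf u\cdot\mathbf x-y)^2$ over the next $N_{\rm ts}$ samples. Return $\widehat{\mathbf w}_i=\mathbf w+\widehat{\mathbf d}$.

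> **Algorithm 2** (FOLk-DGM)
>
> At each change point, run Algorithm 1 for all vertices on the same samples. Report the edge $\{i,k\}$ when $\max(|\widehat w_{ik}|,|\widehat w_{ki}|)\ge2\kappa/3$.

This is the algorithm of [1]. There, the samples are divided by a constant $C_n$, and the weight of $\mathbf a$ is multiplied by $\beta^{\ell_t(\mathbf a)}$, where in our notation

$$
\ell_t(\mathbf a)=\frac12\Big(1+\frac{\epsilon\, r_t\,\mathbf a\cdot\mathbf x_t}{\Delta C_n^2}\Big).
$$

The common factor $\beta^{1/2}$ cancels on normalizing, which leaves the rule above with $\beta=\exp(-2\eta\Delta C_n^2/\epsilon)$. The learning rate $\beta$ is an unspecified input in [1], and we set it by choosing $\eta$.

**Key Idea of the Analysis.** Multiplying all weights by $e^{\eta\,\mathbf d\cdot\mathbf g_t}$ does not affect the algorithm. After this rescaling, the total weight is at least one, while its expected relative decrease is, to first order, $\eta$ times the risk of the current candidate. The risk therefore cannot stay large for long.

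## 5. THEORETICAL GUARANTEES

**Theorem 5.1.** *Let $\delta\in(0,1)$ and $L=\log(4p^2|\mathcal T_c|/\delta)$. Run FOLk-DGM with*

$$
\eta=\frac1{128\Delta^2\rho^2},\qquad N_{\rm tr}=\Big\lceil \frac{2L}{\eta}\Big\rceil,\qquad N_{\rm ts}=\big\lceil1152\,\rho\,(L+\log N_{\rm tr})\big\rceil .
$$

*Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$ it recovers every post-change graph, with latency at most $N=O(\Delta^2\rho^2L+\rho L+\rho\log\rho)$. In particular, for $\Delta=\Omega(1)$ the latency is*

$$
O\!\left(\frac{\Delta^2\sigma_{\max}^2K_{\max}^2}{\kappa^4}\,\log\frac{p\,|\mathcal T_c|}{\delta}\right),
$$

*and so (1) holds.*

**Lemma 5.2.** *If $U,V$ are centered and jointly Gaussian, and $b=\mathbb E[U^2]\,\mathbb E[V^2]\le1/16$, then*

$$
\mathbb E\,e^{-UV}\le1-\mathbb E[UV]+8b .
$$

*Proof.* By Cauchy–Schwarz and the Gaussian moment formula, $\mathbb E|UV|^k\le(2k-1)!!\,b^{k/2}\le k!\,(2\sqrt b)^k$. The terms of order $k\ge2$ in the exponential series thus contribute at most $\sum_{k\ge2}(2\sqrt b)^k\le8b$. ∎

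*Proof of Theorem 5.1.* Fix a change point and a vertex, and define the risk $R(\mathbf u)=\mathbb E[((\mathbf u-\mathbf d)\cdot\mathbf x)^2]$. For $\|\mathbf u\|_1\le\Delta$, independence of $\xi$ and the triangle inequality in $L^2$ give, respectively,

$$
\mathbb E[(\mathbf u\cdot\mathbf x-y)^2]=R(\mathbf u)+\mathbb E[\xi^2],\qquad R(\mathbf u)\le4\Delta^2\rho. \tag{3}
$$

**Step 1: some candidate has risk at most 1.** Let

$$
Z_t=\sum_{\mathbf a\in A}e^{-\eta(\mathbf a-\mathbf d)\cdot\mathbf g_t},\qquad\text{so that}\qquad \frac{Z_t}{Z_{t-1}}=\sum_{\mathbf a\in A}q_t(\mathbf a)\,e^{-\eta r_t(\mathbf a-\mathbf d)\cdot\mathbf x_t}.
$$

We have $Z_0<2p$. Since $\mathbf d$ lies in the convex hull of $A$, some $\mathbf a\in A$ has $\mathbf a\cdot\mathbf g_t\le\mathbf d\cdot\mathbf g_t$. Hence $Z_t\ge1$ always.

Condition on the first $t-1$ samples, which determine $q_t$ and $\mathbf u_t$, and suppose that $R:=R(\mathbf u_t)>1$. Take $U=\eta r_t$ and $V_{\mathbf a}=(\mathbf a-\mathbf d)\cdot\mathbf x_t$. By (3) and the choice of $\eta$,

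$$
\mathbb E[U^2]\,\mathbb E[V_{\mathbf a}^2]\le\eta^2(R+\rho)\cdot4\Delta^2\rho\le8\eta^2\Delta^2\rho^2R=\frac{\eta R}{16}\le\frac1{16}.
$$

Moreover, $\sum_{\mathbf a}q_t(\mathbf a)V_{\mathbf a}=(\mathbf u_t-\mathbf d)\cdot\mathbf x_t$, whose covariance with $U$ is $\eta R$. Averaging Lemma 5.2 over $q_t$ therefore bounds the conditional expectation of $Z_t/Z_{t-1}$ by

$$
1-\eta R+\eta R/2\le e^{-\eta/2}.
$$

Let $B_t$ be the event that $\mathbf u_1,\dots,\mathbf u_t$ all have risk above 1, with $B_0$ the sure event. It is determined by the first $t-1$ samples and is contained in $B_{t-1}$. Thus $\mathbb E[Z_t\mathbb 1_{B_t}]\le e^{-\eta/2}\,\mathbb E[Z_{t-1}\mathbb 1_{B_{t-1}}]$. Iterating and using $Z_t\ge1$,

$$
\mathbb P(B_{N_{\rm tr}})\le2p\,e^{-\eta N_{\rm tr}/2}\le2p\,e^{-L}.
$$

**Step 2: the selected candidate has risk below 2.** Condition on the training samples, and suppose some candidate $\mathbf u$ has $R(\mathbf u)\le1$. Let $\mathbf v$ be any candidate with $R:=R(\mathbf v)\ge2$. On a fresh sample, the difference of their losses is again a product of centered jointly Gaussian variables:

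$$
D=(\mathbf v\cdot\mathbf x-y)^2-(\mathbf u\cdot\mathbf x-y)^2=\big[(\mathbf v-\mathbf u)\cdot\mathbf x\big]\,\big[(\mathbf v+\mathbf u-2\mathbf d)\cdot\mathbf x-2\xi\big].
$$

By (3), $\mathbb E D=R-R(\mathbf u)\ge R/2$. The first factor has variance at most $2R+2R(\mathbf u)\le3R$, and the second at most $3R+4\rho\le3\rho R$. Multiply the first factor by $\lambda=1/(288\rho R)$. Lemma 5.2 applies with $b\le9\lambda^2\rho R^2<1/16$ and gives

$$
\mathbb E\,e^{-\lambda D}\le1-\frac{\lambda R}2+72\lambda^2\rho R^2=1-\frac1{1152\rho}.
$$

The algorithm can select $\mathbf v$ only if $N_{\rm ts}$ independent copies of $D$ have a nonpositive sum. By Markov's inequality, this has probability at most $(\mathbb E\,e^{-\lambda D})^{N_{\rm ts}}\le e^{-L}/N_{\rm tr}$. Summing over $\mathbf v$ and adding the bound from Step 1,

$$
\mathbb P\big(R(\widehat{\mathbf d})\ge2\big)\le(2p+1)e^{-L}\le\frac{\delta}{p\,|\mathcal T_c|}.
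$$

So with probability at least $1-\delta$, we have $R(\widehat{\mathbf d})<2$ at every vertex and every change point. Assume this from now on.

**Step 3: thresholding returns the graph.** Let $\mathbf h$ be $\widehat{\mathbf d}-\mathbf d$ with a zero inserted at coordinate $i$. With $K$, $\Sigma$ and $w_{ik}$ referring to the new model, Cauchy–Schwarz gives

$$
(\widehat w_{ik}-w_{ik})^2=\big(K^{1/2}\mathbf e_k\cdot\Sigma^{1/2}\mathbf h\big)^2\le K_{kk}\,\mathbf h^{\top}\Sigma\mathbf h\le K_{\max}\,\epsilon\,R(\widehat{\mathbf d})<\frac{\kappa^2}9 .
$$

If $\{i,k\}$ is not an edge, then $w_{ik}=w_{ki}=0$, and both estimates have magnitude below $\kappa/3$. If it is an edge, then $w_{ik}w_{ki}=K_{ik}^2/(K_{ii}K_{kk})\ge\kappa^2$. One of the two weights then has magnitude at least $\kappa$, and its estimate has magnitude above $2\kappa/3$. Algorithm 2 is correct in both cases.

Finally, $\log N_{\rm tr}\le\log\rho+N_{\rm tr}/\rho$, so $N=O(N_{\rm tr}+\rho L+\rho\log\rho)$. This is the claimed bound. ∎

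**Remark 5.3.** The proof uses the old weight vector only through $\|\mathbf d\|_1\le\Delta$. It therefore applies, conditionally on the past, when $\mathbf w$ is any estimate from earlier samples that lies within $\ell_1$ distance $\Delta$ of the new weight vector.

**Remark 5.4.** Theorem 5.1 confirms the suspicion in [1, Remark 5.2] that the dependence of (1) on $\Delta$ can be improved. Taking $\mathbf w=\mathbf 0$ gives the same improvement for the static problem. Chaturvedi and Scarlett [2, Section 5] suggest replacing Hedge to avoid their $\log^3p$ factor. Our argument shows that a different learning rate is enough.

## 6. EXAMPLES

The following examples show that both conventions in Section 1 are needed for (1). They play no part in the proof.

**The radius must bound the change in the weights.** Assumption 3.1 of [1] bounds the $\ell_1$ norms of the rows of $M=K^{(j)}-K^{(j-1)}$, and [1, Section 4] takes $\|\mathbf d\|_1\le\Delta$ as a consequence. The two conditions agree when the precision matrices have unit diagonal, but not in general. Consider

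$$
K^{(0)}=\frac12\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad K^{(1)}=\frac12\begin{pmatrix}1&0\\0&5\end{pmatrix}.
$$

Each row changes by 1, while $w_{12}$ moves from 2 to 0. Run with $\Delta=1$, the algorithm always returns $\widehat w_{12}\ge1$, so it never removes the edge.

A bound on the rows can still be converted into a valid radius. The identity $d_k=-(M_{ik}+w_kM_{ii})/K^{(j)}_{ii}$ gives $\|\mathbf d\|_1\le\sigma_{\max}\max(1,\|\mathbf w\|_1)\sum_k|M_{ik}|$.

**No algorithm attains (1) as $\Delta\to0$.** Let $p=3$, $\delta=1/4$ and $K^{(0)}=I$. A single change sets either $K_{12}=K_{21}=\kappa$ or $K_{13}=K_{31}=\kappa$. Then $\Delta=\kappa$ under either definition, $K_{\max}=1$, and $\sigma_{\max}=1/(1-\kappa^2)$. Thus (1) stays bounded as $\kappa\to0$.

For a bounded number of samples, however, both laws converge in total variation to the same standard Gaussian law. For small $\kappa$, no algorithm can then name the new edge with probability $3/4$ in both cases. Theorem 5.1 still applies here and gives latency $O(\kappa^{-2}\log(1/\kappa))$.

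## 7. CONCLUSION

The latency guarantee of FOLk-DGM follows from one potential that cannot fall below one and one inequality for Gaussian products. Because expectations are taken directly in the weight update, the losses never need to be bounded. This shortens the proof and saves a factor of order $\Delta^2\log^2(p|\mathcal T_c|/\delta)$ in the latency.
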